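# The Weighted Total Matching Problem under Finitely Many Forbidden Induced Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total matching is a stable set together with a matching that avoids it. We classify the complexity of finding a total matching of maximum weight in every class of graphs defined by finitely many forbidden induced subgraphs, and in the bipartite part of every such class. The problem is polynomial if a parameter that we call the *gate number* is bounded on the class. Otherwise it is NP-hard, already for weights in $\{0,2,3\}$. In particular, it is polynomial on $H$-free graphs if every component of $H$ is a path with at most three vertices, and NP-hard for every other $H$.

**Keywords:** Total Matching, Total Matching Polytope, Complexity Dichotomy, Hereditary Classes, Well-Linked Sets

## 1. Introduction

The *elements* of a simple graph $G=(V,E)$ are its vertices and its edges. A *total matching* is a set $S\cup M$, where $S$ is a stable set and $M$ is a matching of $G-S$. The *total matching polytope* $P_T(G)$ is the convex hull of the incidence vectors $(x,y)\in\{0,1\}^V\times\{0,1\}^E$ of these sets. Maximizing a rational linear function over $P_T(G)$ is the *weighted total matching problem*, `WTM`. It contains both the weighted matching problem and the weighted stable set problem.

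With unit weights, the problem is equivalent to finding a smallest maximal matching. It is therefore NP-hard on bipartite and on planar graphs [15, 18], and also on chordal graphs [12]. Ferrarini and Gualandi [8] began the study of $P_T(G)$. Faenza and Ferrarini [6] described it for trees and for complete bipartite graphs, and so solved `WTM` on both classes. Ferrarini, Fiorini, Kober and Yuditsky [7] solved `WTM` when the natural constraint matrix has bounded subdeterminants.

The two classes in [6] are easy for different reasons. A tree has small separators. In a complete bipartite graph, every stable set lies in one of two sides, and choosing the side leaves a matching problem. We ask how far these two mechanisms reach when combined, and whether any other is needed. A natural setting is that of classes defined by finitely many forbidden induced subgraphs. For the stable set problem, the classification into polynomial and NP-hard cases is open even for one forbidden graph; see [3].

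**Contributions and organization of the paper.** We give the full classification for `WTM`. In Section 2 we define the gate number $\gamma(G)$, the largest number of pairwise anticomplete induced three-vertex paths whose union is well-linked. In Section 3 we solve `WTM` in polynomial time on every class of bounded gate number. This covers the classes of [6, 7], graphs of bounded treewidth, and $rP_3$-free graphs for every fixed $r$.

In Section 4 we prove that unbounded gate number makes `WTM` NP-hard in three settings: classes defined by finitely many forbidden induced subgraphs, their bipartite parts, and arbitrary hereditary classes that omit a path. Section 5 states the resulting dichotomy and makes it explicit for one forbidden graph, in both the general and the bipartite case. The hardness results use weights, and we make no corresponding claim for the cardinality problem.

Several ideas come from earlier work. Section 3.2 extends the *amiable families* of Lozin and Mosca [13], in the form given for $rP_3$-free graphs by Galby, Lima, Munaro and Nikabadi [9]. Representing a clique by one node of a matching instance also appears in [2, 9], and the $rP_3$-free case of our algorithm follows quickly from these two tools. Orienting small separators and deleting irrelevant vertices are methods of Robertson and Seymour [17], and splitting a tree attached to a highly connected set follows [4]. Section 4 uses a theorem of Lozin and Razgon [14]. Width parameters based on induced packings are studied for the stable set problem in [16].

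**Notation.** We write $n=|V|$, and $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. Components are identified with their vertex sets. Two sets are *anticomplete* if they are disjoint and no edge joins them. The path on $j$ vertices is $P_j$, the sign $+$ between graphs denotes disjoint union, and $rH$ consists of $r$ disjoint copies of $H$. A graph is *$\mathcal F$-free* if it has no induced subgraph in $\mathcal F$. A class is *hereditary* if it is closed under induced subgraphs. Bicliques $K_{t,t}$ in a graph need not be induced.

An $X$–$Y$ path meets $X$ only in its first vertex and $Y$ only in its last; it may be a single vertex. The set $X$ is *linked to* $Y$ if there are $|X|$ vertex-disjoint $X$–$Y$ paths. A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

## 2. Preliminaries

Total matchings are the $0/1$ solutions of the *node* and *edge inequalities*
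$$x_v+\sum_{e\ni v}y_e\le 1\quad(v\in V),\qquad x_u+x_v+y_{uv}\le 1\quad(uv\in E).$$
Subsets of total matchings are total matchings, so we may assume that weights are nonnegative.

A set $W\subseteq V$ is *well-linked* if $X$ is linked to $Y$ for all $X,Y\subseteq W$ of equal size. By Menger's theorem, this is equivalent to
$$\min\{|W\cap A|,|W\cap B|\}\le |A\cap B|\quad\text{for every separation }(A,B).\tag{1}$$

**Definition 1.** A *gate* is the vertex set of an induced $P_3$. The *gate number* $\gamma(G)$ is the largest number of pairwise anticomplete gates of $G$ whose union is well-linked.

**Observation 1.** *The gate number does not increase when vertices are deleted. If $G$ is $rP_3$-free, then $\gamma(G)<r$. Every graph satisfies $\gamma(G)\le \mathrm{tw}(G)+1$.*

The first two statements are immediate. The third follows from (1) and the standard fact that, for every $W$, some separation of order at most $\mathrm{tw}(G)+1$ has $|W\cap A|,|W\cap B|\ge|W|/3$.

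The next two lemmas produce gates.

**Lemma 1.** *Let $Y$ be a set of three vertices of a connected graph. If $Y$ is not a triangle, then some gate is linked to $Y$.*

**Proof.** Write $Y=\{a,b,c\}$ with $a,b$ nonadjacent, and let $P$ be a shortest path from $a$ to $b$. Take a $\{c\}$–$V(P)$ path $P'$, choosing its end $z$ in the interior of $P$ if possible. If $z$ is interior, take $z$ and its two neighbors on $P$. Otherwise, say $z=a$. By the choice of $P'$, the neighbors of $a$ on $P$ and on $P'$ are nonadjacent, and we take them together with $a$. In both cases, subpaths of $P$ and $P'$ link the gate to $Y$. ∎

An *$s$-fan* from $v$ to $Y$ consists of $s$ paths from $v$ to $Y\setminus\{v\}$ that pairwise share only $v$.

**Lemma 2.** *Let $k\ge1$ and $s=3k$, and let $Y$ be a set of at least $s^4$ vertices of a connected graph. Then some vertex has an $s$-fan to $Y$, or there are $k$ pairwise anticomplete gates whose union is linked to $Y$.*

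**Proof.** Suppose that there is no such fan. A minimal tree containing $Y$ has all its leaves in $Y$, so its maximum degree is less than $s$. Root it, and repeatedly cut off a minimal rooted subtree with more than $s$ vertices of $Y$. Each such subtree has at most $1+(s-1)s\le s^2$ vertices of $Y$. We thus obtain $s^2$ disjoint subtrees.

The vertices of $Y$ in one subtree do not form a clique, since there is no fan. By Lemma 1, the graph induced by each subtree contains a gate linked to $Y$ within that graph. A vertex has neighbors in fewer than $s$ subtrees other than its own, again since there is no fan. Hence each gate is anticomplete to all but at most $3(s-1)$ others. A greedy choice gives $s^2/(3s)=k$ pairwise anticomplete gates. ∎

## 3. Graphs of bounded gate number

This section is devoted to the following result.

**Theorem 1.** *For every fixed $k\ge1$, `WTM` can be solved in polynomial time on graphs with $\gamma(G)<k$.*

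In Section 3.1 we find a core to which the rest of the graph is attached along small sets. In Section 3.2 we cover all stable sets by polynomially many sets of a restricted form. In Section 3.3 we reduce the problem on each of them to weighted matching. Throughout, $\gamma(G)<k$, $s=3k$ and $p=s^5$. The degrees of polynomials may depend on $k$.

### 3.1. The core

**Lemma 3.** *In polynomial time one can find $C\subseteq V$ such that:*

* **(C1)** *every component $D$ of $G-C$ satisfies $|D|\le n/2$ and $|N(D)|\le p$;*
* **(C2)** *there are no $p$ pairwise anticomplete gates whose union is linked to $C$.*

**Proof.** If deleting some set of at most $p$ vertices leaves only components of size at most $n/2$, take that set as $C$. Otherwise, whenever $|Z|\le p$, the graph $G-Z$ has a unique component $L(Z)$ with more than $n/2$ vertices. Any two of these components intersect, and $L(Z')\subseteq L(Z)$ if $Z\subseteq Z'$. Put
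$$C=\bigcap_{|Z|<s}\bigl(Z\cup L(Z)\bigr).$$

Call a set $W$ of $s$ vertices *free* if it meets $L(Z)$ whenever $|Z|<s$. A free set is well-linked. Indeed, suppose that $(A,B)$ violates (1), say with $L(A\cap B)\subseteq B\setminus A$. Then $Z=(A\cap B)\cup(W\setminus A)$ has fewer than $s$ vertices, and $L(Z)$ misses $W$.

A set of $s$ vertices linked to $C$ is free, since one of its $s$ paths avoids $Z$ and ends in $L(Z)$. As $\gamma(G)<k$, this proves (C2), even with $k$ in place of $p$.

**Claim 1.** *No connected set $D\subseteq V\setminus C$ has a subset $Y$ of size $s^4$ with the following property: whenever $|Z|<s$, there are $|Y|$ disjoint paths from $Y$ to $Z\cup L(Z)$, each meeting $D$ only in its first vertex.*

*Proof of claim.* Apply Lemma 2 to $G[D]$ and $Y$, and prolong the resulting paths by those in the claim. If there is an $s$-fan from $v$, then $v\in Z\cup L(Z)$ whenever $|Z|<s$, so $v\in C$. Otherwise we obtain $k$ pairwise anticomplete gates whose union is free. Both outcomes are impossible. ⋄

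Let $D$ be a component of $G-C$. A vertex with $s$ neighbors in $C$ belongs to $C$. Hence, if $|N(D)|>s^5$, there is a matching of size $s^4$ between $D$ and $C$. This contradicts Claim 1, so $|N(D)|\le p$.

Suppose that $|D|>n/2$. Then $D$ meets every $L(Z)$. Choose a minimal connected $D'\subseteq D$ that meets $L(Z)$ whenever $|Z|<s^4$. Deleting a suitable vertex $v$ leaves $D'$ connected or empty. By minimality, there is thus a set $Z_0\ni v$ with $|Z_0|\le s^4$ and $D'\cap L(Z_0)=\emptyset$.

Let $|Z|<s$. No set $Z'$ of fewer than $s^4$ vertices separates $D'$ from $L(Z\cup Z_0)$, because $L(Z')$ meets both. So there are $s^4$ disjoint $D'$–$L(Z\cup Z_0)$ paths. Each meets $Z_0$. Therefore each meets it exactly once, and together they cover it. The part of a path before $Z_0$ avoids $L(Z_0)$, and the part after $Z_0$ lies in $L(Z_0)$.

Combine the initial parts obtained for $Z=\emptyset$ with the final parts obtained for an arbitrary $Z$. The resulting paths start in a fixed set $Y\subseteq D'$, contrary to Claim 1. ∎

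### 3.2. Covering the stable sets

Fix $C$ as in Lemma 3. For $Z\subseteq C$, a *$Z$-gate* is a gate of $G-Z$ that is linked to $C\setminus Z$ in $G-Z$. This can be tested by a flow computation. A $Z$-gate is also a $Z'$-gate for every $Z'\subseteq Z$.

For $v\in V$, let $\Sigma(v)\subseteq C$ be the union of $\{v\}\cap C$ and all sets $N(D)$, where $D$ is a component of $G-C$ containing $v$ or a neighbor of $v$. For a gate $g$, put $\Sigma(g)=\bigcup_{v\in g}\Sigma(v)$. A sequence of gates $g_1,\dots,g_j$ is *separated* if each $g_i$ is a $(\Sigma(g_1)\cup\dots\cup\Sigma(g_{i-1}))$-gate. We use two facts.

* **(F1)** If $Z\supseteq\Sigma(g)$ and $g'$ is a $Z$-gate, then $g$ and $g'$ are disjoint, and every edge between them has both ends in $C$.
* **(F2)** A separated sequence of pairwise anticomplete gates has fewer than $p$ members.

For (F1), note that $g'$ and its linking paths avoid $Z$ and every component $D$ with $N(D)\subseteq Z$. For (F2), the linking paths of $g_i$ stay within $\Sigma(g_i)$ and the components meeting $g_i$. The paths of later gates avoid these sets. So the union of the sequence is linked to $C$, and (C2) applies.

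**Lemma 4.** *In polynomial time one can list pairs $(Z,U)$ such that:*

1. *in each pair, $Z\subseteq C$, $|Z|\le55p^4$, $V\setminus C\subseteq U\subseteq V\setminus Z$, and $U$ contains no $Z$-gate;*
2. *every stable set of $G$ is contained in $U\cup Z$ for some pair.*

**Proof.** Call $v$ *heavy* if $|\Sigma(v)|>15p^3$. By (C1), heavy vertices lie in $C$.

**Claim 2.** *A stable set has fewer than $5p^2$ heavy vertices.*

*Proof of claim.* Suppose that $u_1,\dots,u_q$ are heavy and pairwise nonadjacent, with $q=5p^2$. Start with $Y=\{u_1,\dots,u_q\}$. For each $i$, do the following twice: choose a component $D$ of $G-C$ adjacent to $u_i$, together with an *exit* in $N(D)\setminus Y$, and add $N(D)$ to $Y$. This is possible because $|Y|\le q+2pq\le15p^3$ throughout. The chosen components are distinct, and so are the exits.

Form a gate from $u_i$ and one neighbor in each of its two components. Through the exits, the union of these $q$ gates is linked to $C$. Every edge between two of the gates joins some $u_i$ to one of the $2q$ chosen neighbors, so there are at most $2pq$ such edges. By Turán's theorem, at least $q/(4p+1)\ge p$ of the gates are pairwise anticomplete. This contradicts (C2). ⋄

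Greedily build a maximal separated sequence of gates disjoint from $C$. By (F1) and (F2), it has fewer than $p$ members. Let $Z_0$ be the union of their sets $\Sigma(g)$. Then $|Z_0|\le3p^2$, and every $Z_0$-gate meets $C$.

Fix a linear order on $C$. A *record* is a possibly empty sequence $(g_i,t_i,E_i)_{i=1}^j$ such that:

* $g_1,\dots,g_j$ is a separated sequence of pairwise anticomplete gates without heavy vertices;
* $t_i\in g_i\cap C$ and $t_1>\dots>t_j$;
* $E_i\subseteq C$ and $|E_i|\le2$.

By (F2), there are polynomially many records. For every record and every $Z_1\subseteq C$ with $|Z_1|<5p^2$, put
$$Z=Z_0\cup Z_1\cup\bigcup_{i=1}^j\bigl(\Sigma(g_i)\cup E_i\bigr).$$
For every $J\subseteq Z$, construct $U$ as follows. Start with $U=V\setminus C$, and scan $C\setminus Z$ in increasing order. Add the current vertex $t$ to $U$ unless one of the following holds:

* (a) $t$ is heavy or has a neighbor in $J$;
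* (b) $t$ has a neighbor in some $g_i$ with $t_i>t$;
* (c) $U\cup\{t\}$ contains a $Z$-gate.

All pairs obtained in this way satisfy property 1.

Let $I$ be a stable set. Call a record *faithful* if, for each $i$, every vertex of $I\cap C$ that is smaller than $t_i$ and has a neighbor in $g_i$ lies in $\Sigma(g_i)\cup E_i$. The empty record is faithful. Choose a faithful record with $(t_1,\dots,t_j)$ lexicographically largest, where a sequence is larger than its proper prefixes. Let $Z_1$ be the set of heavy vertices of $I$, and let $J=I\cap Z$. We show that $I\subseteq U\cup Z$.

Otherwise, let $t$ be the smallest vertex of $I\setminus(U\cup Z)$, and let $U'$ be the set constructed before $t$ was scanned. Neither (a) nor (b) holds for $t$. Hence $U'\cup\{t\}$ contains a $Z$-gate $g$. This gate contains $t$ and has no heavy vertex. Let $i$ be the number of indices $l$ with $t_l>t$. The sequence $g_1,\dots,g_i,g$ is separated. Every vertex of $g\cap C$ is at most $t$ and fails (b). By (F1), $g$ is therefore anticomplete to $g_1,\dots,g_i$.

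Let $E'$ be the set of vertices $y\in(I\cap C)\setminus\Sigma(g)$ with $y<t$ that have a neighbor $u\in g$. Such a neighbor $u$ lies in $C$, since $y\notin\Sigma(g)$. It differs from $t$, since $I$ is stable. Thus $u\in U'\cap C$. Rule (a) gives $y\notin Z$, and the choice of $t$ then gives $y\in U'$. Two such vertices with the same neighbor $u$ would form with $u$ a $Z$-gate in $U'$. Hence $|E'|\le2$.

The first $i$ entries of the record, followed by $(g,t,E')$, form a faithful record. It is lexicographically larger, since $t>t_{i+1}$ when $i<j$. This is a contradiction. ∎

### 3.3. Algorithm

Fix a pair $(Z,U)$ from Lemma 4, and write $N'(Q)=N(Q)\setminus Z$. A *pocket* is a maximal connected set $Q\subseteq V\setminus C$ with $|N'(Q)|\le2$. Pockets can be found by trying all candidates for $N'(Q)$.

Distinct pockets $Q,Q'$ are anticomplete. Otherwise $Q\cup Q'$ is connected, so $N'(Q)$ meets $Q'$ and $N'(Q')$ meets $Q$. Then $|N'(Q\cup Q')|\le2$, contrary to maximality.

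For a pocket $Q$ and disjoint $X,Y\subseteq N(Q)$, let $f_Q(X,Y)$ be the maximum weight of a total matching that uses only vertices of $Q\setminus N(X)$ and edges with one end in $Q$ and the other in $Q\cup Y$.

**Lemma 5.** *Given optimal solutions for all $f_Q(X,Y)$, one can find in polynomial time a total matching $S\cup M$ of maximum weight subject to $S\subseteq U\cup Z$.*

**Proof.** Let $R$ be the set of vertices outside $Z$ and all pockets. Any three vertices of $R$ are linked to $C\setminus Z$ in $G-Z$. Otherwise a separator of size at most two would place one of them in a pocket. Call distinct $u,v\in R$ *mates* if $N'(Q)=\{u,v\}$ for some pocket $Q$.

**Claim 3.** *The components of $G[R\cap U]$ are cliques. If $u\in R\cap U$ has a mate $v$, then it has no other mate and no neighbor in $(R\cap U)\setminus\{v\}$.*

*Proof of claim.* A gate in $R\cap U$ would be a $Z$-gate, which proves the first statement. Suppose that $v'\ne v$ is another mate of $u$, or a neighbor of $u$ in $R\cap U$. Link $\{u,v,v'\}$ to $C\setminus Z$ in $G-Z$. These paths avoid every pocket $Q$ with $N'(Q)=\{u,v\}$ or $N'(Q)=\{u,v'\}$.

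Prolong the path of $v$ backwards through a pocket of the first kind to a neighbor $a$ of $u$. If $v'$ is a mate of $u$, obtain $a'$ in the same way. Otherwise put $a'=v'$. Then $\{a,u,a'\}$ is a $Z$-gate in $U$, a contradiction. ⋄

A *plan* consists of a total matching $S_0\cup M_0$ of $G[R\cup Z]$ with $S_0\subseteq U\cup Z$, and an assignment of some of its uncovered vertices to adjacent pockets, each to one pocket. Vertices of $S_0$ are called *selected*. If $Y_Q$ is the set assigned to $Q$, the value of the plan is
$$w(S_0\cup M_0)+\sum_Q f_Q(S_0\cap N(Q),Y_Q),\tag{2}$$
where $w$ is the weight function. The pockets are pairwise anticomplete and lie in $U$, so it suffices to find a plan of maximum value.

Enumerate what happens at each vertex of $Z$: it is selected, matched to a specified vertex, assigned to a specified pocket, or unused. There are at most $(n+2)^{|Z|}$ choices. Fix a consistent one. A vertex of $R$ is *available* if it has not been matched to $Z$. It is *selectable* if it is available, lies in $U$, and has no selected neighbor in $Z$.

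The rest of a plan splits into *moves*, each occupying one or two available vertices:

1. Choose an edge of $G[R]$.
2. Assign $u$ to a pocket with $N'(Q)=\{u\}$.
3. Select a selectable vertex that has no mate.
4. For a pair of mates $\{u,v\}$, occupy one or both of them. Each occupied vertex is either selected, if it is selectable, or assigned to a pocket with $N'(Q)=\{u,v\}$. If $uv\in E$, they are not both selected.

By Claim 3, plans correspond exactly to sets of moves that occupy disjoint sets of vertices, with at most one move of type 3 for each component of $G[R\cap U]$ and at most one move of type 4 for each pair of mates. In such a set, each term $f_Q$ in (2) is affected by at most one move. If $N'(Q)=\{u\}$, this is the move occupying $u$. If $N'(Q)=\{u,v\}$, it is the move of type 4 for that pair. Hence the gains of the individual moves add up.

Build a multigraph on the available vertices, with an extra node for each component of $G[R\cap U]$ and for each pair of mates. A move occupying two vertices becomes an edge between them. A move occupying only $u$ becomes an edge from $u$ to a new leaf (type 2), to the node of its component (type 3), or to the node of its pair (type 4). The weight of an edge is the gain of its move.

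The edges of type 4 for one pair lie on three nodes, so any two of them meet. Thus the matchings of this multigraph are exactly the permitted sets of moves, and Edmonds' algorithm [5] finds the best one. ∎

**Proof of Theorem 1.** If $n\le4(p+2)$, use enumeration. Otherwise apply Lemmas 3 and 4, apply Lemma 5 to every listed pair, and return the best solution. Each $f_Q(X,Y)$ is computed recursively on $G[Q\cup N(Q)]$, by giving weight zero to the excluded elements and discarding them from the answer. This graph has gate number less than $k$, by Observation 1.

For a component $D$ of $G-C$, the pockets in $D$ depend only on $Z\cap N(D)$. Hence the distinct pockets, over all listed pairs, have total size at most $2^pn$. A pocket has $|N(Q)|\le p+2$. It needs at most $3^{p+2}$ calls, each on
$$n_Q\le|Q|+p+2\le\min\{3n/4,\ (p+3)|Q|\}$$
vertices, and the answers are reused for all pairs. For a large enough constant $d$,
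$$3^{p+2}\sum_Q n_Q^d\le3^{p+2}(3/4)^{d-1}(p+3)2^p\,n^d\le n^d/2.$$
The work outside the recursive calls is polynomial. Taking $d$ at least its degree, induction gives $O(n^d)$ arithmetic operations, on numbers of polynomial length. ∎

## 4. Classes of unbounded gate number

We now prove the converse.

**Theorem 2.** *Let $\mathcal G$ be one of the following:*

* (i) *the class of $\mathcal F$-free graphs, for a finite family $\mathcal F$;*
* (ii) *the class of bipartite $\mathcal F$-free graphs, for a finite family $\mathcal F$;*
* (iii) *a hereditary class that omits some path.*

*If $\gamma$ is unbounded on $\mathcal G$, then `WTM` is NP-hard on $\mathcal G$, even with weights in $\{0,2,3\}$.*

In Section 4.1 we encode an exact cover problem by gates and paths. In Section 4.2 we find the required structures in $\mathcal G$, with no bound on the size of the graphs containing them. In Sections 4.3 and 4.4 we replace these graphs by members of $\mathcal G$ that can be constructed in polynomial time.

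In cases (i) and (ii), let $h\ge2$ bound the number of vertices of every member of $\mathcal F$. In case (ii), every graph comes with a proper $2$-coloring, and the isomorphism types used below include the colors.

### 4.1. Circuits

We reduce from the following NP-complete problem [10].

> **Name:** Restricted Exact Cover by 3-Sets (`RX3C`).
>
> **Input:** A cubic bipartite graph $H$ with sides $A$ and $B$.
>
> **Decide:** Whether some $A'\subseteq A$ contains exactly one neighbor of every vertex of $B$.

An *$H$-circuit* in $G$ has pairwise anticomplete *pieces*: a gate for each vertex of $H$, and a pair of adjacent vertices, called a *switch*, for each edge of $H$. For each incident vertex and edge of $H$, a path called a *wire* joins the two corresponding pieces. The wires are pairwise disjoint, and every vertex of a piece is an end of exactly one wire. Wires need not be induced or anticomplete.

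**Lemma 6.** *Suppose that, for every cubic bipartite $H$, a graph of $\mathcal G$ with an $H$-circuit can be constructed in polynomial time. Then `WTM` is NP-hard on $\mathcal G$ with weights in $\{0,2,3\}$.*

**Proof.** Declare the following elements *usable*:

* the edges of the wires;
* the three vertices of each gate representing a vertex of $A$;
* the two edges of each gate representing a vertex of $B$;
* for each switch, either its edge or its two vertices, as decided below.

Consider the node inequalities of all vertices of the circuit, and the edge inequalities of all edges with two usable ends. Give each usable element its coefficient in the sum of these inequalities, which is $2$ or $3$. Give all other elements weight $0$. The optimum equals the number of these inequalities if and only if some total matching of usable elements satisfies all of them with equality.

For a vertex $u$ of a piece, let $\xi_u=1$ if $u$ is covered by an edge of its wire, and $\xi_u=0$ otherwise. Define the *signal* of a gate vertex $u$ as $\xi_u$ if $u$ is the center, and as $1-\xi_u$ otherwise. A vector $\xi$ comes from a total matching as above exactly when the following conditions hold.

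* The edges of a wire alternate. So its ends have equal values of $\xi$ if its length is odd, and different values if its length is even.
* The two vertices of a switch have equal values if its edge is usable, and different values if its vertices are usable.
* A gate of $A$ contributes either its center or both its ends. Equivalently, its three signals are equal.
* A gate of $B$ contributes no edge or one of its two edges. Equivalently, exactly one of its signals is $1$.

For each switch, choose the option that forces the signals at the far ends of its two wires to be equal. The conditions then describe precisely the solutions of `RX3C`. ∎

A *tripod* is a forest in which every component has at most three leaves.

**Lemma 7.** *The conclusion of Theorem 2 holds in cases (i) and (ii) if $\mathcal F$ contains no tripod. It holds in case (i) if $\mathcal F$ contains no line graph of a tripod.*

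**Proof.** Replace every edge of $H$ by a path of length $2h+6$. The resulting graph $H'$ is bipartite, and its subgraphs with at most $h$ vertices or at most $h$ edges are tripods. Hence $H'\in\mathcal G$ under the first hypothesis, and the line graph of $H'$ is in $\mathcal G$ under the second.

In $H'$, form a gate from each vertex of degree three and two of its neighbors. In the line graph, form a gate from two vertices of each triangle and the third neighbor of one of them. Put a switch in the middle of each long path. The paths supply the wires, and Lemma 6 applies. ∎

Let $S_\ell$ be the claw $K_{1,3}$ with each edge replaced by a path of length $\ell$, and let $T_\ell$ be its line graph. Every tripod is an induced subgraph of some $\ell S_\ell$, and its line graph is an induced subgraph of $\ell T_\ell$. By Lemma 7, we may assume for the rest of Section 4 that, for some $\ell$,
$$\text{all graphs in $\mathcal G$ are $\{\ell S_\ell,\ell T_\ell\}$-free.}\tag{3}$$
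In case (ii), $T_\ell$ is excluded because it has a triangle. In case (iii), (3) is automatic.

### 4.2. Boards

A *board of order $k$* consists of $k$ pairwise anticomplete gates, a biclique $K\cong K_{5k,5k}$, and paths linking the union of the gates to $V(K)$. We say that $\mathcal G$ *generates boards* if a member of $\mathcal G$ with a board of order $k$ can be constructed in time polynomial in $k$.

**Observation 2.** *If $\mathcal G$ generates boards, then `WTM` is NP-hard on $\mathcal G$ with weights in $\{0,2,3\}$.*

Indeed, take $k=|V(H)|+|E(H)|$, and turn $|E(H)|$ of the gates into switches by dropping an end vertex and its path. The remaining paths can be joined in any prescribed pairs. Each pair uses an edge of $K$ or one spare vertex of $K$. This gives an $H$-circuit.

**Observation 3.** *Let $P$ be an induced path disjoint from a biclique $K\cong K_{5k,5k}$. If there are $4k$ disjoint $V(P)$–$V(K)$ paths, then there is a board of order $k$.*

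To see this, let the paths start at $z_1,\dots,z_{4k}$, in order along $P$. The $r$th gate consists of $z_{4r-2}$ and its two neighbors on $P$. Link it to $K$ using $P$ and the paths at $z_{4r-3},z_{4r-2},z_{4r-1}$.

We need the following form of the main result of Lozin and Razgon.

**Theorem 3** ([14, Theorem 4]). *For all $\ell$ and $t$, the $\{\ell S_\ell,\ell T_\ell\}$-free graphs with no $K_{t,t}$ subgraph have bounded treewidth.*

**Lemma 8.** *If (3) holds and $\gamma$ is unbounded on $\mathcal G$, then for every $k$ some member of $\mathcal G$ has a board of order $k$.*

**Proof.** Take $G\in\mathcal G$ with a well-linked union $W$ of sufficiently many pairwise anticomplete gates. Delete vertices outside $W$ for as long as $W$ remains well-linked. By Observation 1 and Theorem 3, the resulting graph contains a biclique $K\cong K_{12k,12k}$.

We show that there are $6k$ disjoint $W$–$V(K)$ paths. Otherwise, Menger's theorem gives a separation $(A,B)$ of order $j<6k$ with $W\subseteq A$ and $V(K)\subseteq B$, together with $j$ disjoint such paths. Their final parts, the *tails*, link $A\cap B$ to $K$. Each tail lies in $B\setminus A$ except for its first vertex. The vertices of $K$ outside the tails also lie in $B\setminus A$. Delete one of them; at least $6k$ remain on each side.

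Consider any family of disjoint paths with ends in $W$ in the graph before this deletion. For each path that enters $B\setminus A$, replace the segment between its first and last vertex in $A\cap B$ by the two corresponding tails. Join these tails by an edge of $K$ or through a spare vertex of $K$. The new paths are disjoint and have the same ends. Thus $W$ remains well-linked, a contradiction.

Let $W'$ be the union of any $k$ of the gates. If $W'$ is not linked to $V(K)$, some separation $(A,B)$ of order less than $3k$ has $W'\subseteq A$ and $V(K)\subseteq B$. By (1), $|W\cap B|<3k$. Then $(A\cap B)\cup(W\cap B)$ has fewer than $6k$ vertices and meets every $W$–$V(K)$ path, a contradiction. Hence $W'$ is linked to $V(K)$. Finally, shrink $K$ to a $K_{5k,5k}$ containing the ends of the paths. ∎

### 4.3. Patterns

A *pattern* $\Pi$ is a finite or countable graph, whose vertices we call *positions*, together with a set of *arcs* $a\to b$ between positions. Loops are allowed among the arcs. A position is *active* if it is incident with an arc.

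The *blow-up* $\Pi^t$ has vertices $(a,i)$, for all positions $a$ and $1\le i\le t$. The vertices with a fixed $i$ form *track* $i$ and induce a copy of the graph of $\Pi$. For $i<j$, the vertices $(a,i)$ and $(b,j)$ are adjacent if and only if $a\to b$.

A pattern is *admissible* if all finite induced subgraphs of its blow-ups lie in $\mathcal G$. In case (ii), the positions are also $2$-colored so that every edge and arc joins different colors. In cases (i) and (ii), it suffices to check that $\Pi^h$ is $\mathcal F$-free, since a forbidden graph meets at most $h$ tracks.

A *ray* is a one-way infinite path, and a *double ray* is a two-way infinite path. A pattern is *linear* if its positions split into ten *classes*, each inducing in the graph of the pattern either a finite path, or a disjoint union of at most two rays and any number of double rays.

**Lemma 9.** *Suppose that members of $\mathcal G$ have boards of every order. In case (iii), $\mathcal G$ generates boards. In cases (i) and (ii), either $\mathcal G$ generates boards, or there is an admissible linear pattern with infinitely many active positions.*

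**Proof.** In a board of order $t$, we may take the $3t$ linking paths to be induced. Regard the other $7t$ vertices of the biclique as one-vertex paths. Distribute all these paths among $t$ disjoint *units* of ten numbered paths each, so that the first three paths of a unit start in one gate and five of its paths end in each side of the biclique.

A *system* with a finite pattern $\Pi$ specifies, for every $t$, an ordered family of $t$ units from one board in a member of $\mathcal G$. In each unit, distinct vertices are *marked* by the positions of $\Pi$. We require that:

* the marked vertices induce $\Pi^t$, with the $i$th unit supplying track $i$;
* all gate vertices and biclique vertices of the units are marked;
* a position has the same role in all units: the same path number, membership in the gate, side of the biclique if any, and color in case (ii).

A *refinement* is a system obtained by passing to subfamilies and marking further vertices.

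Suppose that we choose at most $c$ further vertices in each unit, with $c$ independent of $t$. Then some refinement marks exactly the old and the chosen vertices. To obtain it, number the chosen vertices in each unit. By the pigeonhole principle, keep many units on which the labeled induced graph and the roles agree. By Ramsey's theorem, keep many of these so that the labeled adjacencies from an earlier unit to a later one also agree. Only finitely many patterns can result, so one of them occurs for arbitrarily large families. The same argument produces an initial system, and makes any invariant of units with finitely many values constant.

In case (iii), units have bounded size, so we can mark all their vertices. Then $\Pi^t\in\mathcal G$, and $\Pi^t$ has a board of order $t$. In cases (i) and (ii), we distinguish two possibilities.

*Case 1: some system has no refinement with a new active position.* Define the *type* of a unit as the set of graphs induced by its marked vertices and at most $h$ other vertices, up to isomorphisms fixing the marks. There are finitely many types, so we may assume that all units have the same one. Fix one unit. Let $\Pi_*$ be the pattern whose graph is induced by this entire unit and whose arcs are those of $\Pi$.

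Suppose that $\Pi_*^t$ has an induced copy of some $F\in\mathcal F$. Let $F_1,\dots,F_r$ be its nonempty intersections with the tracks, in order. In every unit of the system, choose a copy of each $F_i$ with the same relation to the marks. This is possible because the types agree, and it uses at most $h^2$ further vertices. Pass to a refinement that marks them.

The new positions are inactive. So the only edges between marked vertices of different units are those prescribed by $\Pi$. In the family with $r$ units, take the copy of $F_i$ from the $i$th unit. These copies together induce $F$ in a member of $\mathcal G$, a contradiction.

Thus $\Pi_*^t$ is $\mathcal F$-free, and it is properly colored in case (ii). It has $O(t)$ vertices. It has a board of order $t$, since the gates and the biclique consist of marked vertices and each linking path lies in one track. Hence $\mathcal G$ generates boards.

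*Case 2: every system has a refinement with a new active position.* Alternate two refinements indefinitely. The first adds an active position. The second marks the neighbors of every marked vertex along its own path. The union of the resulting patterns is admissible and has infinitely many active positions.

Split its positions into ten classes by path number. Each class induces a forest of maximum degree at most two, because the paths are induced. A position of degree less than two in its class marks an end of the path in all sufficiently late systems. So a class has at most two such positions, and a finite component must be the whole class. The pattern is therefore linear. ∎

### 4.4. Periodic constructions

It remains to turn the infinite pattern into graphs with a finite description. We work in cases (i) and (ii).

A *layered graph* is a countable graph partitioned into linearly ordered sets $Y_0,Y_1,Y_2,\dots$ of bounded size, with no edge between $Y_i$ and $Y_j$ when $i\ge1$ and $j\ge i+2$. For $i\ge1$, its $i$th *letter* is the isomorphism type of the graph induced by $Y_0\cup Y_i\cup Y_{i+1}$, including the three parts and their orders. The sequence of letters determines the graph.

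**Lemma 10.** *Suppose that a letter $\alpha$ occurs infinitely often in an $\mathcal F$-free layered graph. Then some $\mathcal F$-free layered graph has a periodic sequence of letters that contains $\alpha$ and uses only letters of the original graph.*

**Proof.** Beyond some index, every string of $h$ consecutive letters that occurs does so infinitely often. Choose $i<j$ beyond that index at which the same such string starts, beginning with $\alpha$. Repeat the letters $i,\dots,j-1$ periodically. Consecutive letters agree on their common parts, so they define a layered graph. Every string of $h$ letters in it occurs infinitely often in the original.

A set of at most $h$ vertices of the new graph lies in $Y_0$ and some runs of at most $h$ consecutive layers, with at least one unused layer between different runs. Map these runs to occurrences far apart in the original graph. This preserves adjacency and nonadjacency, so the new graph is $\mathcal F$-free. ∎

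In case (ii), letters include colors, so the new graph is also bipartite.

**Lemma 11.** *If (3) holds and there is an admissible linear pattern $\Pi$ with infinitely many active positions, then $\mathcal G$ generates boards.*

**Proof.** *Case 1: some position $b$ is incident with infinitely many arcs.* Reversing the order of the tracks if necessary, assume that $b\to a$ for infinitely many positions $a$ of one class. Take the copies of $b$ in tracks $1,\dots,h$, and call them *hubs*. Take also the copy $L$ of that class in track $h+1$. The hubs form a clique or a stable set, and have the same infinite set $B$ of neighbors in $L$.

We may replace $L$ by a single ray with infinitely many vertices of $B$. This is clear if one component of $L$ has infinitely many. Otherwise, infinitely many double rays of $L$ meet $B$ in a finite nonempty set. From each, take the shortest subpath containing this set. Chain these subpaths together, inserting $2h+1$ new vertices, nonadjacent to the hubs, between consecutive ones.

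A set of at most $h$ vertices misses a vertex of every inserted segment, so it embeds as an induced subgraph in the original graph. Hence no forbidden graph appears. In case (ii), all vertices of $B$ have the same color and the connecting paths have even length, so the coloring extends.

Apply Lemma 10, with the hubs as $Y_0$ and the vertices of the ray as the other layers. We obtain a periodic ray on which the neighbors of the hubs occur with bounded gaps. Since forbidden graphs have at most $h$ vertices, we may use any number of hubs; use $5k$.

Let $P$ be the initial segment of the ray ending at the $4k$th neighbor of the hubs. The next $5k$ neighbors form a biclique with the hubs. Observation 3 gives a board of order $k$ in an induced subgraph with $O(k)$ vertices.

*Case 2: every position is incident with finitely many arcs.* Let $c(a)\in\{1,\dots,10\}$ be the class of $a$. Modify the edges between different classes: for $c(a)<c(b)$, make $ab$ an edge exactly when $a\to b$. The modified pattern is admissible, since the map $(a,i)\mapsto(a,10i+c(a))$ embeds its blow-ups as induced subgraphs in those of the original. We keep the name $\Pi$.

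Let $\Gamma$ join two distinct positions when an edge or an arc joins them. Every vertex of $\Gamma$ now has finite degree. A ray is *geodesic* if its finite subpaths are shortest paths.

**Claim 4.** *For some finite set $X$ of positions, $\Gamma-X$ has a geodesic ray with infinitely many positions that are active in $\Pi-X$.*

*Proof of claim.* Suppose not, and let $X$ be finite. Infinitely many positions remain active in $\Pi-X$. By linearity, only finitely many positions lie in finite components of $\Gamma-X$. So some active position lies in an infinite component. By König's lemma, it starts a geodesic ray.

Let $q$ be the last position on this ray that is active in $\Pi-X$. Let $P$ consist of $q$ and the next $\ell$ positions. The latter are inactive, so $P$ induces a path in the graph of the pattern. Take its copies in three tracks. If $q\to q$, they contain an induced $T_\ell$. Otherwise they are pairwise anticomplete, and an arc joins $q$ to a position $b$ outside $P\cup X$. A copy of $b$ in a suitable earlier or later track is adjacent, among these three paths, exactly to the copies of $q$. This gives an induced $S_\ell$.

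Add the positions just used, and all their neighbors in $\Gamma$, to $X$. Repeating this $2\ell$ times gives $2\ell$ pairwise anticomplete graphs in $\Pi^4$, each an $S_\ell$ or a $T_\ell$. This contradicts (3). ⋄

Take such a ray $q_1,q_2,\dots$. For each $q_i$ active in $\Pi-X$, choose one position of $\Pi-X$ joined to it by an arc, possibly $q_i$ itself. Keep only the ray and the chosen positions. Layer $i$ consists of the kept positions at distance $i-1$ from $q_1$ in $\Gamma-X$. It has at most four positions, and we list $q_i$ first. Edges and arcs join only equal or consecutive layers.

Apply Lemma 10 to the blow-up with $h$ tracks, with $Y_0=\emptyset$ and each layer ordered by position and then by track. Since $h\ge2$, a letter determines the pattern on two consecutive layers. Choose for $\alpha$ a letter that occurs infinitely often and displays an arc at the first position of one of its two layers. We obtain an admissible periodic pattern. Denote the first positions of its layers again by $q_1,q_2,\dots$. Consecutive ones are joined by an edge or an arc, and active ones occur with bounded gaps.

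Choose indices $i_1<\dots<i_{4k+1}=m$ of active positions, with $m=O(k)$. Put $\sigma_1=0$ and
$$\sigma_{i+1}=\begin{cases}\sigma_i&\text{if $q_iq_{i+1}$ is an edge,}\\ \sigma_i+1&\text{if it is not an edge and }q_i\to q_{i+1},\\ \sigma_i-1&\text{otherwise.}\end{cases}$$
Index the tracks by an interval of integers. For $0\le j\le5k$, let *lane* $j$ consist of the vertices $(q_i,j+\sigma_i)$ with $1\le i\le m$. The lanes are disjoint induced paths, and they use $O(k)$ tracks.

Add $9k$ outer tracks before these and $9k$ after them. If an arc joins $q_i$ and $b$, then all copies of $b$ in the outer tracks on one side are adjacent to the $i$th vertex of every lane. In particular, the last vertices of lanes $1,\dots,5k$ form a biclique $K$ with $5k$ outer vertices.

For $r=1,\dots,4k$, start at the $i_r$th vertex of lane $0$, pass through an unused outer vertex to the $i_r$th vertex of lane $r$, and follow lane $r$ to $K$. These paths are disjoint. Observation 3 gives a board of order $k$ using $O(k)$ layers and $O(k)$ tracks.

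In both cases the construction repeats a fixed finite object, so it takes polynomial time. ∎

**Proof of Theorem 2.** By Lemma 7, we may assume (3). Lemma 8 gives boards of every order. By Lemmas 9 and 11, $\mathcal G$ generates boards, and Observation 2 applies. ∎

## 5. The dichotomy

Theorems 1 and 2 combine into our main result.

**Theorem 4.** *Let $\mathcal G$ be a class defined by finitely many forbidden induced subgraphs, the class of bipartite members of such a class, or a hereditary class that omits a path. If $\gamma$ is bounded on $\mathcal G$, then `WTM` is solvable in polynomial time on $\mathcal G$. Otherwise it is NP-hard on $\mathcal G$, even with weights in $\{0,2,3\}$.*

By the equivalence of optimization and separation [11], the same criterion classifies the separation problem for $P_T(G)$ on these classes, with hardness under Turing reductions.

We do not give a procedure that decides, from an arbitrary finite family $\mathcal F$, whether $\gamma$ is bounded. For a single forbidden graph, the answer is explicit.

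**Corollary 1.** *On $H$-free graphs, `WTM` is polynomial if $H$ is an induced subgraph of $rP_3$ for some $r$, and NP-hard otherwise.*

**Proof.** The first part follows from Observation 1 and Theorem 1. For the second, Lemma 7 lets us assume that $H$ is both a forest and a line graph. It is then a disjoint union of paths, and so contains an induced $P_4$. Join $kP_3+2kP_1$ completely to a stable set of size $5k$. This graph is $P_4$-free and has a board of order $k$, so Observation 2 applies. ∎

The *fork* $F$ is obtained from the claw by subdividing one edge once.

**Corollary 2.** *On bipartite $H$-free graphs, `WTM` is polynomial if $H$ is an induced subgraph of $rP_3$, $P_5+rP_1$ or $F+rP_1$ for some $r$, and NP-hard otherwise.*

**Proof.** For the first part, it remains to bound $\gamma(G)$ when $G$ is bipartite and $(H_0+rP_1)$-free, with $H_0\in\{P_5,F\}$. Suppose that $G$ has $6r+10$ pairwise anticomplete gates with well-linked union. They lie in one component, so we may assume that $G$ is connected.

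Suppose that a vertex $x$ has neighbors $y_1,\dots,y_{r+3}$ in distinct gates. Choose a neighbor $z_i$ of $y_i$ in the same gate. Then $\{x,y_1,y_2,y_3,z_1,z_2\}$ contains an induced $H_0$, and it is anticomplete to the stable set $\{z_4,\dots,z_{r+3}\}$. This is impossible. So every vertex has neighbors in at most $r+2$ gates, and any induced $H_0$ would be anticomplete to at least $r$ gates. Hence $G$ is $H_0$-free.

A connected bipartite $P_5$-free graph has no two anticomplete edges: together with a shortest path between them, they would form an induced path on at least five vertices. A connected bipartite fork-free graph is a path, a cycle, or a complete bipartite graph minus a matching [1]. In all these cases $\gamma(G)\le3$, a contradiction.

For the second part, Lemma 7 lets us assume that $H$ is a tripod. Consider three families of bipartite graphs:

1. disjoint copies of $P_3$, with hubs added to both sides, each hub adjacent to the entire opposite side;
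2. disjoint claws, with hubs adjacent to all their leaves;
3. paths in which every vertex is replaced by a stable set and every edge by a complete bipartite graph.

Each family generates boards. In the first, match the gate vertices to distinct hubs. In the second, use the center and two leaves of a claw as a gate, and link the center through the third leaf. In the third, use lanes as in Lemma 11. By Observation 2, we may assume that $H$ is an induced subgraph of a member of each family.

If the copy of $H$ in the first family uses no hub, then $H$ is an induced subgraph of some $rP_3$. Otherwise, $H$ consists of isolated vertices and one tree of radius at most two. If this tree is a path, it has at most five vertices.

If the tree has a vertex of degree three, the third family shows that two neighbors of this vertex have the same neighborhood, and so are leaves. The tree is then a subdivided claw with legs of lengths $1,1,c$, where $c\le3$.

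When $c=3$, two vertices of the tree have a common neighbor, one of them has a further neighbor not shared with the other, and the other has two. This cannot occur in the second family. On the side of the centers and hubs, any two neighborhoods are nested or disjoint. On the side of the leaves, a vertex has at most one neighbor not shared with another given vertex. Hence $c\le2$, and $H$ is an induced subgraph of some $F+rP_1$. ∎
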